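# Bootstrap Inference for Conditional Quantile Curves after Arbitrary Bandwidth Selection with Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pairs bootstrap band, uniform over quantile levels, for the local linear quantile estimator with $p$ continuous covariates and a fixed number of discrete ones. The bandwidths may depend on the level and on the data in any way, provided that they stay in a wide range (shrinking for the continuous covariates) and are common to all evaluation points. The bootstrap treats them as fixed. We assume i.i.d. data, Lipschitz densities that are positive at the relevant quantiles, interior points, and levels bounded away from 0 and 1.

We prove that the band has asymptotically exact coverage outside a set contained in $(\log n)^{p+\kappa}$ kernel windows, for every $\kappa>0$. Coverage refers to the smoothed quantile curve, and to the true curve under undersmoothing. The exponent is sharp: a selector can make the band fail at any $(\log n)^{p-\kappa}$ prescribed, separated points at once. With one bandwidth vector for all levels and an unweighted band, the threshold has exact order $\log\log n$. We also prove the weak convergence conjectured by Li, Li and Li (2021) for rescaled cross-validation, with a corrected bias term, when the quantiles are twice continuously differentiable and the optimal bandwidth constants exist uniquely at every level. It can fail if one level violates that condition.

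**Keywords:** Bandwidth selection, Bootstrap, Discrete regressors, Post-selection inference, Quantile process

**JEL Classification:** C12, C14, C21

## 1 Introduction

Kernel estimates are usually reported with confidence intervals that ignore the selection of the bandwidth. The standard justification has two steps. One shows that the selected bandwidth is asymptotically equivalent to a deterministic sequence, and then appeals to stochastic equicontinuity (Li and Li, 2010). The first step has to be repeated for each selector, and it is unavailable when the researcher tries several methods or adjusts the bandwidth by eye.

The difficulty is greater in quantile regression, where a whole bandwidth curve is selected. Qu and Yoon (2015) and Chiang, Hsu and Sasaki (2019) develop inference uniformly over quantile levels with deterministic bandwidths. Li, Li and Li (2021), henceforth LLL, allow mixed discrete and continuous covariates and select the bandwidths level by level, using rescaled cross-validation (RCV). They prove asymptotic normality at a fixed level and propose a bootstrap band over levels. They leave weak convergence of the process as a conjecture.

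Existing results for general selectors are of two kinds. Einmahl and Mason (2005) and Guerre and Sabbah (2012) give rates and expansions that are uniform in the bandwidth, but these do not determine coverage. Chaudhuri and Marron (2000), Chernozhukov, Chetverikov and Kato (2014b) and Armstrong and Kolesár (2018) obtain coverage by enlarging the critical value to protect all candidate bandwidths, as Berk *et al* (2013) do for model selection. Armstrong and Kolesár, the closest to our work, show that at a given point a search over bandwidths can destroy the coverage of the unadjusted interval.

In this paper we ask at how many points a selector can do such damage. Under the assumptions in Appendix A, and for bandwidths in the range (2.2) that are common to all evaluation points, we obtain three results.

First, the unadjusted band is asymptotically exact for every selector, outside at most $(\log n)^{p+\kappa}$ of the polynomially many kernel windows. The selected curve need not converge or be continuous in the level. Within that range, this covers leave-one-out cross-validation, plug-in rules and deliberate specification searches. The target is the smoothed quantile curve, or the true curve if the selector undersmooths.

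Second, the exponent $p$ is sharp, while the threshold for unweighted bands with level-free bandwidths is $\log\log n$. This measures the inferential cost of tuning each level separately.

Third, for RCV there is no exceptional point if the optimal bandwidth constants exist uniquely at every level. In that case the LLL conjecture holds, once their discrete bias term is corrected. We give a Gaussian model in which the condition fails at the median alone and the process is not tight. The first result still applies there.

Coverage at most points, or on average over points, was studied by Nychka (1988) and Hall and Horowitz (2013), where the exceptions are caused by bias. Here they are caused by selection. Our counting argument is related to the information bounds for adaptive data analysis of Dwork *et al* (2015) and Russo and Zou (2016). An arbitrary bandwidth curve can encode the entire sample, so those bounds do not apply directly. The main step is to show that only $(\log n)^{p+o(1)}$ bits of the curve matter for coverage.

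Section 2 defines the band, Section 3 treats arbitrary selectors, and Section 4 treats RCV. Section 5 concludes. The proofs are in Appendix B.

## 2 Local linear quantile estimation and the bootstrap band

Let $W_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent with law $P$. Here $Y_i\in\mathbb R$, $X_i\in\mathbb R^p$ with $p\ge1$, and $Z_i$ takes values in a finite set $\mathcal D_z\subset\mathbb Z^q$ with $q\ge0$. Write $f_{xz}$ for the density of $(X,Z)$. Write $F(y|x,z)$, $f_y(y|x,z)$ and $Q_\tau(x,z)$ for the conditional distribution function, density and quantile of $Y$. Throughout, $x$ lies in a compact box $\mathcal D$ in the interior of the support, $\tau\in\mathcal T=[\underline\tau,\overline\tau]$ with $0<\underline\tau<\overline\tau<1$, and $\alpha\in(0,1)$ is fixed.

Let $\theta=(\tau,h,\lambda)$ and $H=h_1\cdots h_p$. At an evaluation point $(x,z)$, define
$$K_\theta(W)=\Lambda_\lambda(Z,z)\prod_{j=1}^pK\Big(\frac{X_j-x_j}{h_j}\Big),\qquad \Lambda_\lambda(Z,z)=\prod_{j=1}^q\lambda_j^{1\{Z_j\ne z_j\}},$$
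with $0^0=1$. Put $r=(1,(X_1-x_1)/h_1,\dots,(X_p-x_p)/h_p)^\top$ and $\rho_\tau(y)=y(\tau-1\{y<0\})$. For a probability measure $\tilde P$, let
$$L_\theta(\beta;\tilde P)=H^{-1}\int K_\theta\,[\rho_\tau(Y-r^\top\beta)-\rho_\tau(Y)]\,d\tilde P. \tag{2.1}$$

Consider the first coordinate of the minimizer of (2.1), taking the shortest minimizer in case of ties. For the empirical measure $P_n$, this is the LLL estimator $\widehat Q_\theta(x,z)$. For the empirical measure $P_n^*$ of a pairs bootstrap sample, we denote it by $\widehat Q^*_\theta(x,z)$. For $P$, it is the *smoothed quantile* $\overline Q_\theta(x,z)$, the kind of target used by Chaudhuri and Marron (2000) and Armstrong and Kolesár (2018).

Fix $\gamma\in(0,1/p)$, which may be arbitrarily small, and let
$$\mathcal B_n=\{h\in(0,n^{-\gamma}]^p:\ nH\ge(\log n)^8\},\qquad \Theta_n=\mathcal T\times\mathcal B_n\times[0,\bar\lambda]^q. \tag{2.2}$$
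The constant $\bar\lambda$ comes from Assumption 3. We may take $\bar\lambda=1$ when $f_y$ is everywhere positive.

A *tuning* is a family $\omega=(h_\tau,\lambda_\tau,w_\tau)_{\tau\in\mathcal T}$ such that $\theta_\tau=(\tau,h_\tau,\lambda_\tau)\in\Theta_n$, and the weights $w_\tau\ge0$ are bounded and not all zero. No regularity in $\tau$ is required. Define
$$D=\sup_{\tau}w_\tau|\widehat Q_{\theta_\tau}-\overline Q_{\theta_\tau}|,\qquad D^\circ=\sup_{\tau}w_\tau|\widehat Q_{\theta_\tau}-Q_\tau|,\qquad D^*=\sup_{\tau}w_\tau|\widehat Q^*_{\theta_\tau}-\widehat Q_{\theta_\tau}|,$$
all evaluated at $(x,z)$. Let $c^*$ be the $(1-\alpha)$-quantile of $D^*$ given the data, with $\omega$ held fixed. The band is $\{y:w_\tau|\widehat Q_{\theta_\tau}-y|\le c^*\}$, $\tau\in\mathcal T$. Its coverage indicators for the smoothed and true curves are
$$I(x,z;\omega)=1\{D\le c^*\},\qquad I^\circ(x,z;\omega)=1\{D^\circ\le c^*\}.$$
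Taking $w$ to be the indicator of a grid of levels gives the band in Section 4.2 of LLL. A single level gives a pointwise interval.

A *selector* $\widehat\omega$ is any random tuning for which these indicators are measurable. It may use all the data and any side information, but not the bootstrap draws. A tuning is *undersmoothed* if
$$\sup_{\tau,x,z}(nH_\tau)^{1/2}|\overline Q_{\theta_\tau}(x,z)-Q_\tau(x,z)|\le(\log\log n)^{-3}. \tag{2.3}$$
Under Assumption 4 the difference in (2.3) is $O(|h_\tau|^2+|\lambda_\tau|)$, by Lemma B.1.

## 3 Asymptotic theory with arbitrarily selected bandwidths

Call the points $(x_1,z_1),\dots,(x_k,z_k)$ of $\mathcal D\times\mathcal D_z$ *separated* if they are nonrandom and $|x_l-x_{l'}|_\infty\ge2n^{-\gamma}$ for $l\ne l'$. The points and their number may depend on $n$. Outer expectations are used where needed.

**THEOREM 3.1.** *Let Assumptions 1–3 hold and let $\kappa>0$. For any $k\ge(\log n)^{p+\kappa}$ separated points,*
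$$\mathsf E\sup_{\omega}\Big|\frac1k\sum_{l=1}^kI(x_l,z_l;\omega)-(1-\alpha)\Big|\to0, \tag{3.1}$$
*where the supremum is over all tunings. The same holds for $I^\circ$, with the supremum over all undersmoothed tunings.*

The supremum in (3.1) is inside the expectation. Thus even a researcher who knows $P$ and has seen the sample cannot materially change the fraction of bands that cover. For individual points, put
$$e_n(x)=\max_z|\mathsf E I(x,z;\widehat\omega)-(1-\alpha)|.$$

**COROLLARY 3.2.** *Let Assumptions 1–3 hold.*

*(i) For $\epsilon,\kappa>0$ there is $n_0$ such that, for all $n\ge n_0$ and every selector, $\{x\in\mathcal D:e_n(x)>\epsilon\}$ is contained in at most $(\log n)^{p+\kappa}$ cubes of side $4n^{-\gamma}$.*

*(ii) For every sequence of selectors, the Cesàro averages of $e_n(x)$ over $n$ tend to zero for all $x$ outside a set of Hausdorff dimension zero.*

*For undersmoothed selectors, both statements also hold with $I^\circ$ in place of $I$.*

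The exponent $p$ cannot be lowered.

**THEOREM 3.3.** *Let Assumptions 1–3 hold and let $0<\kappa<p$. For any $k\le(\log n)^{p-\kappa}$ separated points there is a selector, with $\lambda_\tau=0$ and $w_\tau=(nH_\tau)^{1/2}$ and undersmoothed for large $n$, such that*
$$\mathsf P\{I(x_l,z_l;\widehat\omega)=I^\circ(x_l,z_l;\widehat\omega)=0\ \text{ for all }l\le k\}\to1. \tag{3.2}$$

For $k=1$ this is the snooping effect of Armstrong and Kolesár (2018), and it shows why the tuning must be shared across evaluation points. For larger $k$, the selector devotes a different quantile level to each point. To remove this freedom, call a tuning *level-free* if $h_\tau$ and $\lambda_\tau$ are constant in $\tau$ and $w\equiv1$.

**THEOREM 3.4.** *Let Assumptions 1–3 hold and consider $k$ separated points.*

*(i) If $k/\log\log n\to\infty$, then (3.1) holds with the supremum over level-free tunings.*

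*(ii) There is $c>0$ such that, if $k\le c\log\log n$, some level-free selector satisfies (3.2).*

## 4 The quantile process under rescaled cross-validation

Let $m/n\to\varpi\in(0,1)$, and let $\widehat Q^{(m)}_\theta$ be computed from the first $m$ observations. For each $\tau$, the RCV method of LLL takes a minimizer $(\widehat h_{m,\tau},\widehat\lambda_{m,\tau})$ of
$$\mathsf{CV}(\theta)=\frac1{n-m}\sum_{i>m}\rho_\tau\big(Y_i-\widehat Q^{(m)}_\theta(X_i,Z_i)\big)M(X_i)$$
over a grid $\mathcal H_m$, where $M$ is a trimming weight. It then sets
$$\widehat h_\tau=(m/n)^{1/(p+4)}\widehat h_{m,\tau},\qquad \widehat\lambda_\tau=(m/n)^{2/(p+4)}\widehat\lambda_{m,\tau},\qquad\widehat\theta_\tau=(\tau,\widehat h_\tau,\widehat\lambda_\tau).$$

Let $\mu_2=\int u^2K(u)\,du$, $\nu_0=\int K^2(u)\,du$ and $f_\tau(x,z)=f_y(Q_\tau(x,z)|x,z)$. Write $z'\sim_jz$ if $z'$ and $z$ differ exactly in coordinate $j$. Define $V_\tau=\tau(1-\tau)\nu_0^p/(f_{xz}f_\tau^2)$ and
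$$b_\tau(x,z;h,\lambda)=\frac{\mu_2}2\sum_{j=1}^ph_j^2\,\partial_j^2Q_\tau(x,z)+\sum_{j=1}^q\lambda_j\sum_{z'\sim_jz}\frac{f_{xz}(x,z')\,[\tau-F(Q_\tau(x,z)|x,z')]}{f_{xz}(x,z)f_\tau(x,z)}. \tag{4.1}$$

In LLL, the square bracket in (4.1) is replaced by $f_\tau(x,z')[Q_\tau(x,z')-Q_\tau(x,z)]$, its first-order Taylor approximation. The quantiles of two cells do not approach each other as $n$ grows, so the exact form is needed.

Let $\|g\|_\tau^2=\mathsf E[M(X)f_\tau(X,Z)g^2(X,Z)]$ and
$$g_\tau(a,d)=\|b_\tau(\cdot\,;a,d)\|_\tau^2+\|V_\tau^{1/2}\|_\tau^2/(a_1\cdots a_p).$$
The following is the uniqueness condition of LLL, stated with (4.1) and imposed at every level.

**Condition U.** *For each $\tau\in\mathcal T$, $g_\tau$ has a unique minimizer $(a_\tau,d_\tau)$ in $(0,\infty)^p\times[0,\infty)^q$.*

We take the LLL conjecture to be the functional version of their Theorem 3.1, that is, weak convergence of
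$$\mathbb Z_n(\tau)=(n\widehat H_\tau)^{1/2}\big[\widehat Q_{\widehat\theta_\tau}(x,z)-Q_\tau(x,z)-b_\tau(x,z;\widehat h_\tau,\widehat\lambda_\tau)\big].$$

**THEOREM 4.1.** *Let Assumptions 1–5 and Condition U hold, and fix any $(x,z)\in\mathcal D\times\mathcal D_z$.*

*(i) $\sup_\tau\{|n^{1/(p+4)}\widehat h_\tau-a_\tau|+|n^{2/(p+4)}\widehat\lambda_\tau-d_\tau|\}\to0$ in probability.*

*(ii) $\mathbb Z_n$ converges weakly in $\ell^\infty(\mathcal T)$ to a continuous centered Gaussian process $\mathbb G$ with covariance*
$$\frac{\tau\wedge\tau'-\tau\tau'}{f_{xz}f_\tau f_{\tau'}}\prod_{j=1}^p\frac{\int K(u/a_{\tau,j})K(u/a_{\tau',j})\,du}{(a_{\tau,j}a_{\tau',j})^{1/2}}.$$

*(iii) For any fixed weight function $w$, the band with the RCV bandwidths satisfies $\mathsf EI\to1-\alpha$. With bandwidths $(n^{-\vartheta}\widehat h_\tau,n^{-2\vartheta}\widehat\lambda_\tau)$, where $0<\vartheta<4/\{p(p+4)\}$, it satisfies $\mathsf EI^\circ\to1-\alpha$.*

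The simulations in LLL use $p=1$ and $\vartheta=1/20$. Condition U fails in a familiar model, a linear median with nonlinear heteroskedasticity.

**THEOREM 4.2.** *Let $p=1$, $q=0$ and $Y=\beta_0+\beta_1X+\sigma(X)e$, where $e\sim N(0,1)$ is independent of $X$. Suppose that $\sigma$ is positive and twice continuously differentiable, $\mathsf E[M(X)\sigma''(X)^2]>0$, and $\underline\tau<1/2<\overline\tau$. Let Assumptions 1, 2 and 5 hold, and let $\mathcal H_m$ cover $\mathcal B_m$ with mesh $o(1)$ on the logarithmic scale. Then Condition U fails only at $\tau=1/2$, and:*

*(i) for every $x\in\mathcal D$, $\sup_\tau|\mathbb Z_n(\tau)|\to\infty$ in probability;*

*(ii) for $0<\vartheta<4/5$, the bandwidths $n^{-\vartheta}\widehat h_\tau$, with any weights, form an undersmoothed tuning with probability tending to one. Hence the band has asymptotically exact coverage of the true curve outside the exceptional sets described in Corollary 3.2.*

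## 5 Conclusion

For interior points and bandwidths in the range (2.2) that are shared across points, validity of the bootstrap band at most points does not depend on how the bandwidths are selected. The number of separated points that a selector can spoil is $(\log n)^{p+o(1)}$ in general, and of order $\log\log n$ for level-free tunings.

The exceptional set depends on the selector and may contain a point of special interest. At such a point one needs a result specific to the selector, such as Theorem 4.1, or an enlarged critical value. Our results are asymptotic, and the bands are uniform in $\tau$ but not simultaneous in $x$. Continuous bandwidths that do not shrink, and the exact form of the $o(1)$ in the exponent, are not treated.

## Appendix A Assumptions

Let $\mathcal D^+$ be a compact box whose interior contains $\mathcal D$.

**ASSUMPTION 1.** *$K$ is a symmetric probability density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.*

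**ASSUMPTION 2.** *The observations are i.i.d. For each $z$, $f_{xz}(\cdot,z)$ is positive and Lipschitz on $\mathcal D^+$, and $F$ and $f_y$ are bounded and Lipschitz in $(y,x)$ on $\mathbb R\times\mathcal D^+$.*

**ASSUMPTION 3.** *There are $\bar\lambda\in(0,1]$ and $c>0$ such that, for all $(x,z,\tau,\lambda)\in\mathcal D\times\mathcal D_z\times\mathcal T\times[0,\bar\lambda]^q$, the equation*
$$\sum_{z'}\Lambda_\lambda(z',z)f_{xz}(x,z')[F(\xi|x,z')-\tau]=0$$
*has a root $\xi=\xi_{\tau,\lambda}(x,z)$ at which $J:=\sum_{z'}\Lambda_\lambda(z',z)f_{xz}(x,z')f_y(\xi|x,z')\ge c$.*

**ASSUMPTION 4.** *$Q_\tau(x,z)$ and its first two derivatives in $x$ are continuous in $(\tau,x)$ on $\mathcal T\times\mathcal D^+$.*

**ASSUMPTION 5.** *(i) $M$ is bounded and nonnegative, vanishes outside $\mathcal D$, and has $\mathsf EM(X)>0$.*

*(ii) $\gamma<1/(p+4)$. The grid $\mathcal H_m\subset\mathcal B_m\times[0,\bar\lambda]^q$ is nonrandom and of polynomial size, and $\max_{\mathcal H_m}|\lambda|\to0$.*

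*(iii) The distance from $(a,d)$ to $\{(m^{1/(p+4)}h,m^{2/(p+4)}\lambda):(h,\lambda)\in\mathcal H_m\}$ tends to zero uniformly on compact subsets of $(0,\infty)^p\times[0,\infty)^q$.*

No moment of $Y$ is required. The Lipschitz conditions are stronger than the fixed-level continuity conditions of LLL. Given Assumption 2, Assumption 3 holds for some $\bar\lambda>0$ if $f_\tau$ is bounded away from zero, and for $\bar\lambda=1$ if $f_y>0$ everywhere. The root is unique by monotonicity, and $\xi_{\tau,0}=Q_\tau$. By the implicit function theorem, $\xi$ and $J$ are Lipschitz in $(\tau,\lambda)$, uniformly in $(x,z)$.

## Appendix B Proofs of the main results

Write $\ell=\log n$, and take $n$ large. The constants $c,C>0$ may change from line to line but do not depend on $n$, $\theta$, $(x,z)$ or the tuning. Bootstrap probability is $\mathsf P^*$. Put
$$\operatorname{dist}(\theta,\theta')=|\tau-\tau'|\vee\max_j|\log(h_j/h_j')|\vee\max_j|\lambda_j-\lambda_j'|.$$

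### B.1 Known results

**(T1)** (Talagrand, 1996.) Let $Z=n\sup_f|(P_n-P)f|$, where $|f|\le U$ and $Pf^2\le\sigma^2$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$|Z-\mathsf EZ|\le C\{[t(n\sigma^2+U\,\mathsf EZ)]^{1/2}+Ut\}.$$

**(T2)** Suppose also that the class is of VC type with envelope $\bar F\le U$. That is, its $L^2(\tilde P)$ covering numbers at radius $\epsilon\|\bar F\|_{\tilde P,2}$ are at most $(C/\epsilon)^C$ for all finitely supported $\tilde P$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014a) and (T1) give, with probability at least $1-e^{-t}$,
$$\sqrt n\sup_f|(P_n-P)f|\le C\big(\sigma\sqrt{t'}+Ut'/\sqrt n\big),\qquad t'=t+\log_+(\|\bar F\|_{P,2}/\sigma).$$

**(T3)** Consider $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors in $\mathbb R^N$, $N\ge3$, with coordinates bounded by $B\ge1$. Consider also a centered Gaussian vector. Suppose that all variances lie in $[c,C]$ and that the two covariance matrices differ entrywise by at most $\delta$. Then their probabilities of any hyperrectangle differ by at most
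$$C\{(B^2\log^7(Nn)/n)^{1/6}+\delta^{1/3}\log^{2/3}N\}.$$
See Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Remark 4.1) and, for the Gaussian comparison, also Chernozhukov *et al* (2022).

**(T4)** (Nazarov's inequality; Lemma A.1 of the 2017 paper.) The maximum of $N\ge2$ centered jointly Gaussian variables, with standard deviations at least $\sigma$, falls in any interval of length $\epsilon$ with probability at most $C(\epsilon/\sigma)\sqrt{\log N}$.

**(T5)** (Barbour and Hall, 1984.) The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$.

We often use (T2) for a uniformly bounded class with $\sigma^2\ge\ell/n$. Applied to the class and to its squares, it gives, with probability at least $1-n^{-2}$,
$$\sup_f|(P_n-P)f|\le C\sigma\sqrt{\ell/n},\qquad \sup_fP_nf^2\le C\sigma^2. \tag{B.1}$$
On this event, (T2) under $P_n$ gives the first bound for $P_n^*-P_n$, with $\mathsf P^*$-probability at least $1-n^{-2}$.

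The classes to which we apply (T2) are built by finitely many sums and products from three ingredients: bounded functions of $Z$, indicators of half-spaces, and translates and dilates of $K(u)$ and $uK(u)$. They are therefore of VC type with constant envelope (Nolan and Pollard, 1987, Lemma 22). Multiplying a class and its envelope by a fixed function preserves the covering bound.

We also use a form of the usual convexity argument (cf. Pollard, 1991).

**(C)** Let $L$ be convex, and let $A$ be symmetric with eigenvalues at least $c_0>0$. Suppose that at each $\beta$ with $|\beta-\tilde\beta|=t$, $L$ has a subgradient at distance less than $c_0t$ from $A(\beta-\tilde\beta)$. Then $L$ attains its minimum, and every minimizer lies within $t$ of $\tilde\beta$.

Indeed, that subgradient has positive inner product with $\beta-\tilde\beta$. Hence $L$ exceeds $L(\beta)$ at all points beyond $\beta$ on the ray from $\tilde\beta$.

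### B.2 Uniform linearization

Lemmas B.1–B.3 hold under Assumptions 1–3. At the point $(x,z)$, define
$$\phi_\theta=\frac{K_\theta(\tau-1\{Y\le\xi\})}{J\sqrt H},\qquad S(\theta)=\sqrt n(P_n-P)\phi_\theta,\qquad S^*(\theta)=\sqrt n(P_n^*-P_n)\phi_\theta,$$
$$T(\theta)=\sqrt{nH}(\widehat Q_\theta-\overline Q_\theta),\qquad T^*(\theta)=\sqrt{nH}(\widehat Q^*_\theta-\widehat Q_\theta).$$
Let $s_{\theta,\beta}=K_\theta\,r\,(\tau-1\{Y\le r^\top\beta\})$. Then $-H^{-1}\tilde Ps_{\theta,\beta}$ is a subgradient of (2.1) at $\beta$. Put $\beta^0=(\xi,0,\dots,0)^\top$ and $A=J\operatorname{diag}(1,\mu_2,\dots,\mu_2)$.

**LEMMA B.1.** *The following hold uniformly in $(x,z)$ and $\theta,\theta'\in\Theta_n$.*

*(i) $L_\theta(\cdot;P)$ has a unique minimizer $\beta_\theta$. It is Lipschitz in $\tau$, and $|\beta_\theta-\beta^0|\le C|h|$.*

*(ii) We have $|P\phi_\theta|\le C|h|$, $c\le\operatorname{Var}\phi_\theta\le C$ and $\operatorname{Var}\phi_\theta=V_\tau+O(|h|+|\lambda|)$. Moreover,*
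$$P(\phi_\theta-\phi_{\theta'})^2\le C\operatorname{dist}(\theta,\theta'),\qquad P|\phi_\theta\phi_{\theta'}|\le C\prod_j\Big(\frac{h_j\wedge h_j'}{h_j\vee h_j'}\Big)^{1/2}.$$

*(iii) Under Assumption 4, $\overline Q_\theta-Q_\tau=b_\tau+o(|h|^2+|\lambda|)$ as $|h|+|\lambda|\to0$.*

*Proof.* Write $hu=(h_ju_j)_j$ and $r(u)=(1,u^\top)^\top$. The population score $\Psi(\beta)=H^{-1}Ps_{\theta,\beta}$ equals
$$\sum_{z'}\Lambda_\lambda(z',z)\int\prod_jK(u_j)\;r(u)\,[\tau-F(r(u)^\top\beta|x+hu,z')]\,f_{xz}(x+hu,z')\,du.$$
Assumptions 1–3 give
$$|\Psi(\beta^0)|\le C|h|,\qquad -\Psi'(\beta)=A+O(|h|+|\beta-\beta^0|). \tag{B.2}$$
By (C), all minimizers lie within $C|h|$ of $\beta^0$. The Hessian is positive definite there, so the minimizer is unique. Since $\partial_\tau\Psi$ is bounded, it is Lipschitz in $\tau$. This proves (i).

For (ii), the bound on $P\phi_\theta$ follows from (B.2). A change of variables gives
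$$P\phi_\theta^2=\nu_0^pJ^{-2}\sum_{z'}\Lambda_\lambda^2(z',z)f_{xz}(x,z')\,\mathsf E[(\tau-1\{Y\le\xi\})^2|x,z']+O(|h|).$$
The term $z'=z$ is bounded below, and the leading expression is Lipschitz in $\lambda$ and equals $V_\tau$ at $\lambda=0$. This gives the variance statements.

Next, $|\phi_\theta|\le CH^{-1/2}$, and $\phi_\theta$ vanishes unless $|X_j-x_j|\le h_j$ for all $j$. This gives the product bound. For the difference bound we may assume $\operatorname{dist}\le1$. All factors of $\phi_\theta$ other than the indicator then contribute a change of at most $CH^{-1/2}\operatorname{dist}$, on a set of probability $O(H)$. The two indicators differ with conditional probability at most $C\operatorname{dist}$.

For (iii), let $\beta^1=(Q_\tau,h_1\partial_1Q_\tau,\dots,h_p\partial_pQ_\tau)^\top$, evaluated at $(x,z)$. In $\Psi(\beta^1)$, the square bracket for $z'=z$ equals
$$\{f_\tau(x,z)+O(|h|)\}\{Q_\tau(x+hu,z)-r(u)^\top\beta^1\}. \tag{B.3}$$
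The second factor is $\frac12(hu)^\top\nabla^2Q_\tau(x,z)(hu)+o(|h|^2)$. For $z'\ne z$, the bracket is $\tau-F(Q_\tau(x,z)|x,z')+O(|h|)$. Its weight is $\lambda_j$ if $z'\sim_jz$, and $O(|\lambda|^2)$ otherwise.

Thus $\Psi(\beta^1)=O(|h|^2+|\lambda|)$, with first coordinate $f_{xz}f_\tau b_\tau+o(|h|^2+|\lambda|)$. By (B.2), $\beta_\theta-\beta^1=(A+o(1))^{-1}\Psi(\beta^1)$, and $J=f_{xz}f_\tau+o(1)$. ∎

**LEMMA B.2.** *There are events $\Omega_n$, with probability tending to one, on which the following hold for all $(x,z)$ and $\theta,\theta'\in\Theta_n$.*

*(a) $|T(\theta)-S(\theta)|\le C/\ell$, and $\mathsf P^*\{\sup_{x,z,\theta}|T^*(\theta)-S^*(\theta)|>C/\ell\}\le1/n$.*

*(b) $|S(\theta)|\le C\sqrt\ell$. If $\theta$ and $\theta'$ differ only in $\tau$, by at most $\ell^{-3}$, then $|S(\theta)-S(\theta')|\le C/\ell$.*

*(c) $|(P_n-P)\phi_\theta\phi_{\theta'}|\le\ell^{-3}$, and $P_n\{|X_j-x_j|\le3h_j\text{ for all }j\}\le CH$.*

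*Proof.* Divide $\mathcal B_n$ into $O(\ell^p)$ blocks on which each $h_j$ varies by a factor of at most two. We apply (B.1) on each block, or pair of blocks, with $(x,z)$ included in the index. Recall that $nH\ge\ell^8$.

For (b), use the classes $\sqrt H\phi_\theta$ and $\sqrt H(\phi_\theta-\phi_{\theta'})$, with $\sigma^2=CH$ and $CH\ell^{-3}$. For (c), use $\sqrt{HH'}\phi_\theta\phi_{\theta'}$ with $\sigma^2=C(H\wedge H')$, and the indicators of boxes with $\sigma^2=CH$.

For (a), put $\delta=(\ell/nH)^{1/2}\le\ell^{-7/2}$. Apply (B.1) and its bootstrap version to the coordinates of $s_{\theta,\beta^0}$, and to those of $s_{\theta,\beta}-s_{\theta,\beta^0}$ with $|\beta-\beta^0|\le\ell^{-3}$. Their second moments are at most $CH$ and $CH\ell^{-3}$. For $\tilde P\in\{P_n,P_n^*\}$ we obtain, with the stated probabilities,
$$H^{-1}|(\tilde P-P)s_{\theta,\beta^0}|\le C\delta,\qquad H^{-1}|(\tilde P-P)(s_{\theta,\beta}-s_{\theta,\beta^0})|\le C\delta\ell^{-3/2}.$$

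Let $\tilde\beta=\beta_\theta+A^{-1}H^{-1}(\tilde P-P)s_{\theta,\beta^0}$. If $|\beta-\tilde\beta|\le\delta$, then $|\beta-\beta_\theta|\le C\delta$ and $|\beta-\beta^0|\le\ell^{-3}$. Since $\Psi(\beta_\theta)=0$, (B.2) yields
$$-H^{-1}\tilde Ps_{\theta,\beta}=A(\beta-\tilde\beta)+O(\delta\ell^{-3/2}).$$
By (C), every minimizer lies within $C\delta\ell^{-3/2}$ of $\tilde\beta$. Taking first coordinates and multiplying by $\sqrt{nH}$ gives $T=S+O(1/\ell)$ and $T+T^*=S+S^*+O(1/\ell)$. ∎

**LEMMA B.3.** *Fix $(x,z)$, $\eta\in[1/\ell,1]$, $t\in[1,\ell]$, and a set $\mathcal C\subset\Theta_n$ of diameter at most $\eta$. For any $\theta^0\in\mathcal C$, each of the inequalities*
$$\sup_{\theta,\theta'\in\mathcal C}|S(\theta)-S(\theta')|\le C\sqrt{\eta\,(t+\log(1/\eta))},\qquad |S(\theta^0)|\le C\sqrt t$$
*holds with probability at least $1-e^{-t}$. On $\Omega_n$, the same is true of $S^*$ under $\mathsf P^*$.*

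*Proof.* The class $\{\phi_\theta-\phi_{\theta'}:\theta,\theta'\in\mathcal C\}$ is of VC type with envelope
$$\bar F=C(H^0)^{-1/2}1\{|X_j-x_j|\le3h_j^0\text{ for all }j\}.$$
Under $P$, and under $P_n$ on $\Omega_n$, we have $\|\bar F\|_2\le C$ and may take $\sigma^2=C\eta$. Apply (T2). Its second term is at most $Ct'\ell^{-4}$, which is dominated by the first. The second inequality is (T2) for the single function $\phi_{\theta^0}$. ∎

### B.3 Proof of Theorems 3.1 and 3.4(i)

*Step 1: reduction to a finite set.* Let $\kappa_0=(\kappa\wedge1)/\{2(p+q+1)\}$, $\eta=1/\lceil\ell^{\kappa_0}\rceil$ and $\epsilon_n=(\log\ell)^{-3}$. Partition $\mathcal T$ and $\mathcal B_n\times[0,\bar\lambda]^q$ into sets of diameter at most $\eta$. Their products are cells $\mathcal C_1,\dots,\mathcal C_N$. Since $n^{-1}\le h_j\le1$, we can arrange that $N\le C\ell^p\eta^{-(p+q+1)}\le C\ell^{p+\kappa/2}$.

Choose $\theta^j\in\mathcal C_j$, and write $\mathbf S=(S(\theta^j))_{j\le N}$ and $\mathbf S^*=(S^*(\theta^j))_{j\le N}$. Define
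$$\mathcal V=\{v\in\{0,\eta,2\eta,\dots,1\}^N:\max_jv_j=1\},\qquad |y|_v=\max_jv_j|y_j|.$$
Then
$$\log|\mathcal V|\le C\ell^{p+\kappa/2}\log\ell. \tag{B.4}$$

Multiplying $w$ by a positive constant does not change the band. We may therefore assume $\sup_\tau w_\tau(nH_\tau)^{-1/2}=1$. Let $v_j(\omega)$ be the supremum of $w_\tau(nH_\tau)^{-1/2}$ over $\{\tau:\theta_\tau\in\mathcal C_j\}$, rounded up to a multiple of $\eta$. An empty supremum is zero. Then $v(\omega)\in\mathcal V$, and this vector does not depend on the evaluation point.

At a given point, put
$$\Delta=\max_j\sup_{\theta\in\mathcal C_j}|T(\theta)-S(\theta^j)|+\eta\max_j|S(\theta^j)|,$$
and define $\Delta^*$ likewise. Neither depends on the tuning, and for all tunings
$$\big|D-|\mathbf S|_{v(\omega)}\big|\le\Delta,\qquad \big|D^*-|\mathbf S^*|_{v(\omega)}\big|\le\Delta^*. \tag{B.5}$$

Apply Lemma B.2(a), and Lemma B.3 with $t=\log(N\ell)=O(\log\ell)$. Outside an event of probability $o(1)$, they bound $\Delta$ by $C\sqrt{\eta\log\ell}=o(\epsilon_n)$. Hence, uniformly in the point,
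$$\mathsf P(\Delta>\epsilon_n)=o(1),\qquad \mathsf P^*(\Delta^*>\epsilon_n)\le3/\ell\ \text{ on }\Omega_n. \tag{B.6}$$

*Step 2: Gaussian approximation.* Let $G$ be centered Gaussian with the covariance of $\mathbf S$, and let $\Gamma_v$ be the distribution function of $|G|_v$. Apply (T3) with $B^2=Cn/\ell^8$, first under $P$ and then under $P_n$. By Lemma B.2(b) and (c), the two covariance matrices differ by $O(\ell^{-3})$ on $\Omega_n$. Therefore, for all $v\in\mathcal V$ and all $t$,
$$|\mathsf P(|\mathbf S|_v\le t)-\Gamma_v(t)|\le C\ell^{-1/6},\qquad |\mathsf P^*(|\mathbf S^*|_v\le t)-\Gamma_v(t)|\le C\ell^{-1/6}\ \text{ on }\Omega_n. \tag{B.7}$$

We also need anti-concentration that is uniform in $v$:
$$\Gamma_v(t+\epsilon)-\Gamma_v(t)\le C\epsilon^{1/4}\sqrt{\log N},\qquad0<\epsilon<1. \tag{B.8}$$
To prove it, write $|G|_v=G'\vee G''$, where $G'$ is the maximum over the coordinates with $v_j\ge\epsilon^{1/2}$ and $G''$ is the maximum over the others. By (T4), $G'$ lies in $(t,t+\epsilon]$ with probability at most $C\epsilon^{1/2}\sqrt{\log N}$. Since some $v_j$ equals one, $\mathsf P(G'\le\epsilon^{1/4})\le C\epsilon^{1/4}$. Markov's inequality gives
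$$\mathsf P(G''>\epsilon^{1/4})\le\epsilon^{1/4}\,\mathsf E\max_j|G_j|\le C\epsilon^{1/4}\sqrt{\log N}.$$
Outside the last two events $|G|_v=G'$, which proves (B.8). In particular, $\Gamma_v$ is continuous.

For $\epsilon=2\epsilon_n$, the bound in (B.8) is $O((\log\ell)^{-1/4})$. Let $E=\Omega_n\cap\{\Delta\le\epsilon_n\}$. Choose $\iota_n\to0$, independent of the point, that dominates this bound, $\mathsf P(E^c)$, and the bounds in (B.6) and (B.7).

*Step 3: bracketing the coverage indicator.* Work on $E$, take any tuning, and write $v=v(\omega)$. By (B.5)–(B.8),
$$\sup_t|\mathsf P^*(D^*\le t)-\Gamma_v(t)|\le3\iota_n.$$
Continuity of $\Gamma_v$ then gives $|\Gamma_v(c^*)-(1-\alpha)|\le3\iota_n$. Also $|\Gamma_v(D)-\Gamma_v(|\mathbf S|_v)|\le\iota_n$. Define
$$I_v^\pm=1\{\Gamma_v(|\mathbf S|_v)\le1-\alpha\pm5\iota_n\}.$$
It follows that, on $E$ and simultaneously for all tunings,
$$I^-_{v(\omega)}\le I(x,z;\omega)\le I^+_{v(\omega)}. \tag{B.9}$$
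For an undersmoothed tuning, $|D^\circ-D|\le\epsilon_n$. As $\iota_n$ allows a shift of $2\epsilon_n$, (B.9) then also holds for $I^\circ$. By (B.7), $|\mathsf EI^\pm_v-(1-\alpha)|\le6\iota_n$ for each fixed $v$.

*Step 4: averaging over points.* Let $k_0=\lceil\ell^{p+\kappa}\rceil$. Divide the points into groups of between $k_0$ and $2k_0$ members. By the triangle inequality it suffices to give a uniform bound for one group, so assume $k\le2k_0$.

For fixed $v$, the variable $I_v^\pm(x_l,z_l)$ depends only on the observations in the window $\{|X-x_l|_\infty<n^{-\gamma}\}$. These windows are disjoint, and their union has probability $\pi\le Ckn^{-\gamma p}=o(1)$. By (T5), the observations in the union can be coupled to agree, with probability at least $1-\pi$, with a Poisson process of intensity $nP$ on the union.

For the Poisson process, the $k$ indicators are independent, and their means are within $6\iota_n+\pi$ of $1-\alpha$. We apply Hoeffding's maximal inequality to the $2|\mathcal V|$ averages and then use (B.9). The expected fraction of points at which $E$ fails is at most $\iota_n$. Hence
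$$\mathsf E\sup_\omega\Big|\frac1k\sum_lI(x_l,z_l;\omega)-(1-\alpha)\Big|\le\sqrt{\frac{\log(4|\mathcal V|)}{2k}}+2\pi+7\iota_n. \tag{B.10}$$
This tends to zero by (B.4). The argument for $I^\circ$ is identical, and Theorem 3.1 follows.

For Theorem 3.4(i), take $\kappa=1$. For a level-free tuning, $v(\omega)$ is determined by the set of the partition containing $(h,\lambda)$. It thus takes at most $N$ values, and $N$ replaces $|\mathcal V|$ in (B.10). Use groups with $k_0=k\wedge\lceil\ell\rceil$, and note that $\log N=O(\log\ell)$. ∎

### B.4 Proof of Corollary 3.2

The bound (B.10) is uniform over separated points and does not involve the selector. Consider the set of $x$ at which the coverage probability is below $1-\alpha-\epsilon$ for some $z$. For large $n$, it cannot contain $\ell^{p+\kappa/2}$ separated points, since their average coverage would contradict that bound. Cubes of side $4n^{-\gamma}$ centered at a maximal separated subset cover the set. Overcoverage is handled in the same way, which proves (i).

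For (ii), fix $\epsilon>0$. Let $E_j$ be the set of $x$ with $e_n(x)>\epsilon$ for at least $\epsilon2^j$ values of $n\in[2^j,2^{j+1})$. For large $j$, part (i) covers each exceptional set in this range by $(j+1)^{p+1}$ cubes of side $4\cdot2^{-j\gamma}$.

Suppose that $s$ points of $E_j$ have mutual sup-norm distances greater than this side. Counting pairs $(x,n)$ gives $s\,\epsilon2^j\le2^j(j+1)^{p+1}$. So $E_j$ is covered by $(j+1)^{p+1}/\epsilon$ cubes of side $8\cdot2^{-j\gamma}$.

Since $\sum_j(j+1)^{p+1}2^{-j\gamma t}<\infty$ for every $t>0$, the set $\limsup_jE_j$ has Hausdorff dimension zero. Outside it, the Cesàro averages of $e_n(x)$ have upper limit at most $4\epsilon$. Take the union over $\epsilon=1,1/2,1/3,\dots$. ∎

### B.5 Proof of Theorems 3.3 and 3.4(ii)

Choose $\gamma\vee\frac1{p+2}<\gamma_1<\gamma_2<\frac1p$, and put $\varrho=\exp\{(\log\ell)^2\}$. Let $\mathcal A$ be the set of $h$ whose coordinates have the form $n^{-\gamma_1}\varrho^{-i}$, $i=0,1,\dots$, and are at least $n^{-\gamma_2}$. Then $\mathcal A\subset\mathcal B_n$ and $|\mathcal A|=\ell^{p-o(1)}$. By Lemma B.1(i) and $\gamma_1>1/(p+2)$, every tuning with $h_\tau\in\mathcal A$ and $\lambda_\tau=0$ is undersmoothed.

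Choose distinct levels $\tau_1,\dots,\tau_k\in\mathcal T$ within $1/n$ of $\underline\tau$. Put $V_l=V_{\underline\tau}(x_l,z_l)$ and
$$\zeta_{l,h}=V_l^{-1/2}S_l(\tau_l,h,0),\qquad l\le k,\ h\in\mathcal A,$$
where $S_l$ is $S$ at the $l$-th point. By Lemma B.1(ii) and disjointness of the windows, the covariance matrix of $\zeta$ is entrywise within $C\varrho^{-1/2}$ of the identity. Also $nH\ge n^{1-p\gamma_2}$ on $\mathcal A$. By (T3), all hyperrectangle probabilities of $\zeta$ are within $\delta_n$ of those of independent standard normals, where $\delta_n=o(\ell^{-C})$ for every $C$.

Lemmas B.2(a) and B.3, with $\eta=1$, give a constant $C_0$ such that on $\Omega_n$, at every point and for every $h\in\mathcal A$,
$$\mathsf P^*\{\sup_\tau|T^*(\tau,h,0)|>C_0\}\le\alpha/2. \tag{B.11}$$

*Proof of Theorem 3.3.* Let $h_{\tau_l}$ maximize $|\zeta_{l,h}|$ over $\mathcal A$, and use one fixed element of $\mathcal A$ at all other levels. Take $\lambda_\tau=0$ and $w_\tau=(nH_\tau)^{1/2}$. The normal tail estimate gives
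$$\mathsf P\Big\{\min_l\max_h|\zeta_{l,h}|\le\sqrt{2(p-\kappa/3)\log\ell}\Big\}\le k\big\{\exp(-\ell^{\kappa/3-o(1)})+\delta_n\big\}\to0.$$
So with probability tending to one, for every $l$, both $D$ and $D^\circ$ at the $l$-th point are at least $\sqrt{2V_l(p-\kappa/3)\log\ell}-o(1)$.

Given the data, the selected bandwidths are fixed. On $\Omega_n$, each $S_l^*(\tau_{l'},h_{\tau_{l'}},0)$ has bootstrap variance $V_l+o(1)$. Let $t_l=\sqrt{2V_l(p-2\kappa/3)\log\ell}$. Bernstein's inequality gives
$$\mathsf P^*\Big\{\max_{l'\le k}|S^*_l(\tau_{l'},h_{\tau_{l'}},0)|>t_l\Big\}\le2k\,\ell^{-(p-2\kappa/3)+o(1)}\to0,$$
uniformly in $l$. Together with (B.11) and Lemma B.2(a), this shows that $c^*\le t_l+C/\ell$ at the $l$-th point, for every $l$. This proves (3.2). ∎

*Proof of Theorem 3.4(ii).* Choose a constant $t$ with $tV_l^{1/2}\ge C_0+1$ for all $l$. Put $\pi_0=\mathsf P\{N(0,1)\ge t\}$, and let $N_0$ be the number of $h\in\mathcal A$ with $\min_l\zeta_{l,h}\ge t$.

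Each of these events has probability $\pi_0^k+O(\delta_n)$, and each pair has probability $\pi_0^{2k}+O(\delta_n)$. Choose $c$ so that $k\le c\log\ell$ implies $\pi_0^k\ge\ell^{-1/2}$. Then
$$\frac{\operatorname{Var}N_0}{(\mathsf EN_0)^2}\le\frac{C}{|\mathcal A|\pi_0^k}+C\ell\delta_n\to0.$$
So such an $h$ exists with probability tending to one. Select it, with $\lambda=0$. On $\Omega_n$, (B.11) gives $\sqrt{nH}c^*\le C_0$, while $\sqrt{nH}(D\wedge D^\circ)\ge C_0+1-o(1)$ at all $k$ points. ∎

### B.6 Proof of Theorems 4.1 and 4.2

We first expand the criterion uniformly over the continuum of levels. Let
$$B_\theta=\sup_{x,z}|\overline Q_\theta-Q_\tau|,\qquad R_\theta=B_\theta+(mH)^{-1/2},$$
and let $\mathsf{CV}_*(\tau)$ be the criterion with $Q_\tau$ in place of $\widehat Q_\theta^{(m)}$.

**LEMMA B.4.** *Under Assumptions 1–3 and 5, uniformly over $\theta\in\mathcal T\times\mathcal H_m$,*
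$$2\{\mathsf{CV}(\theta)-\mathsf{CV}_*(\tau)\}=\|\overline Q_\theta-Q_\tau\|_\tau^2+\frac{\|V_\tau^{1/2}\|_\tau^2}{mH}+o_P(R_\theta^2).$$

*Proof.* Let $S_\theta$ denote $S(\theta)$ for the training sample, viewed as a function of $(x,z)$. Put
$$e_\theta=\widehat Q^{(m)}_\theta-Q_\tau,\qquad \tilde e_\theta=\overline Q_\theta-Q_\tau+(mH)^{-1/2}S_\theta.$$
On $\Omega_m$ we have, uniformly, $|e_\theta-\tilde e_\theta|\le CR_\theta/\ell$, $|e_\theta|\le C\sqrt\ell R_\theta$ and $e_\theta=o(1)$. We also use $n^{-1/2}\le\sqrt HR_\theta$ and $H\le m^{-\gamma p}$.

*Step 1: there are only polynomially many fits.* Fix $(h,\lambda)$ and an evaluation point. The hyperplanes $\{\beta:Y_i=r_i^\top\beta\}$ of the training observations with positive weight divide $\mathbb R^{p+1}$ into $O(m^{p+1})$ relatively open faces. These faces do not depend on $\tau$.

Every convex summand of the objective is affine on the set of minimizers, so this set does not cross any of the hyperplanes. It therefore lies in the closure of the face containing its relative interior. The objective is affine on that face and is minimized inside it, so the set of minimizers equals the closure of the face.

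The objective is also affine in $\tau$. Hence the levels at which a given face consists of minimizers form an interval. It follows that the fit is a step function of $\tau$ with $O(m^{p+1})$ pieces.

Now condition on the training sample and the validation covariates. We can divide $\mathcal T$ into polynomially many intervals, possibly single points, of length at most $n^{-2}$, on each of which all validation fits are constant for all $(h,\lambda)\in\mathcal H_m$.

*Step 2: the validation responses.* The $i$-th summand of $\mathsf{CV}-\mathsf{CV}_*$ is bounded by $CM(X_i)|e_\theta(X_i,Z_i)|$, and it varies by $O(n^{-2})$ over each interval from Step 1. Apply Hoeffding's inequality at one level per interval and take a union bound. With probability tending to one, $\mathsf{CV}-\mathsf{CV}_*$ is uniformly within
$$C\ell R_\theta/\sqrt n+Cn^{-2}=o(R_\theta^2)$$
of its conditional mean.

The conditional mean of a summand is
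$$M\int_0^{e_\theta}\{F(Q_\tau+t\,|X_i,Z_i)-\tau\}\,dt=\tfrac12Mf_\tau e_\theta^2\,(1+o(1)).$$
Let $\|\cdot\|_{\tau,\mathrm{val}}$ be the empirical version of $\|\cdot\|_\tau$ on the validation covariates. By the triangle inequality, it remains to prove the stated expansion for $\|\tilde e_\theta\|^2_{\tau,\mathrm{val}}$.

*Step 3: the squared norm.* By Lemmas B.1(i) and B.2(b), we may restrict $\tau$ to a nonrandom grid of mesh $n^{-2}$. It then suffices to treat each $\theta$ with failure probability $n^{-C}$, for arbitrarily large $C$.

Given a training sample in $\Omega_m$, Hoeffding's inequality shows that
$$\big|\|\tilde e_\theta\|_{\tau,\mathrm{val}}^2-\|\tilde e_\theta\|_\tau^2\big|\le C\ell R_\theta^2\sqrt{\ell/n}.$$
The cross term in $\|\tilde e_\theta\|_\tau^2$ is $2(P_m-P)\psi$, where $\psi(W)=\langle\overline Q_\theta-Q_\tau,H^{-1/2}\phi_\theta(W)\rangle_\tau$ and the inner product integrates over the evaluation point. Since $|\psi|\le CB_\theta$, Hoeffding's inequality bounds this term by $CB_\theta\sqrt{\ell/n}=o(R_\theta^2)$.

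Finally, if $\|g\|_\tau\le1$, the Cauchy–Schwarz inequality gives
$$\langle\phi_\theta(W),g\rangle_\tau^2\le C\,\big\|g\,1\{|x_j-X_j|\le h_j\text{ for all }j\}\big\|_\tau^2.$$
The right side is at most $C$ and has expectation at most $CH$. Apply (T1) to $\|S_\theta\|_\tau=\sup_g\langle S_\theta,g\rangle_\tau$, whose mean is bounded. For every $t\ge1$, with probability at least $1-e^{-t}$,
$$\big|\|S_\theta\|_\tau-\mathsf E\|S_\theta\|_\tau\big|\le C\big\{[t(H+m^{-1/2})]^{1/2}+tm^{-1/2}\big\}.$$
This is $o(1)$ for $t=C\ell$, and integration over $t$ shows that $\operatorname{Var}\|S_\theta\|_\tau=o(1)$. Therefore
$$\|S_\theta\|_\tau^2=\mathsf E\|S_\theta\|_\tau^2+o(1)=\|V_\tau^{1/2}\|_\tau^2+o(1),$$
where the last equality is Lemma B.1(ii). ∎

*Proof of Theorem 4.1.* (i) The function $b_\tau(\cdot\,;a,d)$ is linear in $(a_1^2,\dots,a_p^2,d)$. Suppose that it had norm zero at a nonzero nonnegative vector. Adding this vector to the one given by $(a_\tau,d_\tau)$ would not increase $g_\tau$, contrary to Condition U. By continuity and compactness,
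$$\|b_\tau(\cdot\,;h,\lambda)\|_\tau\ge c(|h|^2+|\lambda|)\quad\text{for all }\tau.$$
Lemmas B.1(iii) and B.4 now give, uniformly,
$$2\{\mathsf{CV}(\theta)-\mathsf{CV}_*(\tau)\}=(1+o_P(1))\,m^{-4/(p+4)}g_\tau(m^{1/(p+4)}h,\,m^{2/(p+4)}\lambda).$$

The function $g_\tau(a,d)$ is jointly continuous and positive. For each $C$, the sets $\{g_\tau\le C\}$ lie in one compact subset of $(0,\infty)^p\times[0,\infty)^q$. Hence its unique minimizer is continuous in $\tau$ and is well separated uniformly in $\tau$. Assumption 5(iii) gives (i).

(ii) Let $\theta_\tau^0=(\tau,n^{-1/(p+4)}a_\tau,n^{-2/(p+4)}d_\tau)$. By (i), $\sup_\tau\operatorname{dist}(\widehat\theta_\tau,\theta_\tau^0)=o_P(1)$. With probability tending to one, both curves lie in a nonrandom subset of $\Theta_n$ of bounded diameter.

This subset has an $\eta$-net of $O(\eta^{-(p+q+1)})$ points. Apply Lemma B.3 to the balls of radius $2\eta$ around these points, with $t=(p+q+2)\log(1/\eta)$. Letting $n\to\infty$ and then $\eta\to0$ shows that $S$ is asymptotically equicontinuous on the subset. The same holds conditionally for $S^*$.

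By Lemmas B.1(iii) and B.2(a), it follows that $\sup_\tau|\mathbb Z_n(\tau)-S(\theta^0_\tau)|=o_P(1)$. The maps $\tau\mapsto\theta_\tau^0$ are equicontinuous in $n$, so $S(\theta^0_\cdot)$ is asymptotically equicontinuous on $\mathcal T$. A change of variables shows that its covariance converges to the stated one. Its summands are bounded by $C(nH)^{-1/2}\to0$, so the Lindeberg theorem completes the proof of (ii).

(iii) Lemma B.2(b) and (c) show that the bootstrap covariances have the same limit. The preceding argument therefore gives weak convergence of $T^*(\widehat\theta_\cdot)$ to $\mathbb G$, conditionally in probability. After a common nonrandom rescaling, $D$ converges in law to
$$\sup_\tau w_\tau(a_{\tau,1}\cdots a_{\tau,p})^{-1/2}|\mathbb G(\tau)|,$$
and so does $D^*$ conditionally.

This limit is a continuous seminorm of a centered Gaussian element of $C(\mathcal T)$. Its law can have an atom only at zero (Tsirelson, 1975), and it has none there because each $\mathbb G(\tau)$ is nondegenerate. Let $\Gamma$ be its distribution function. With the same rescaling, $\Gamma(c^*)\to1-\alpha$ in probability and $\Gamma(D)$ is asymptotically uniform. Hence $\mathsf EI\to1-\alpha$.

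Multiplying the bandwidths in both curves by $(n^{-\vartheta},n^{-2\vartheta})$ keeps them in $\Theta_n$ and leaves the argument unchanged. The normalized bias then tends to zero, which gives $\mathsf EI^\circ\to1-\alpha$. ∎

*Proof of Theorem 4.2.* Let $t_\tau$ be the standard normal $\tau$-quantile. Then $Q_\tau(x)=\beta_0+\beta_1x+t_\tau\sigma(x)$, and Assumptions 3 and 4 hold. The second factor in (B.3) is $t_\tau$ times the Taylor remainder of $\sigma$. The proof of Lemma B.1(iii) therefore gives, uniformly,
$$\overline Q_\theta-Q_\tau=t_\tau h^2\{\mu_2\sigma''(x)/2+o(1)\}. \tag{B.12}$$
Also $g_\tau(a)=A_\tau t_\tau^2a^4+A'_\tau/a$, with $A_\tau$ and $A_\tau'$ positive and continuous. This has a unique minimizer exactly when $\tau\ne1/2$.

By Lemma B.4, $2(\mathsf{CV}-\mathsf{CV}_*)$ is uniformly $1+o_P(1)$ times
$$\mathcal R_\tau(h)=A_\tau t_\tau^2h^4+A_\tau'/(mh).$$
The minimizer of $\mathcal R_\tau$ over $\mathcal B_m$ is
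$$h_\tau^\dagger=m^{-\gamma}\wedge\{A_\tau'/(4A_\tau t_\tau^2m)\}^{1/5}.$$
At $h_\tau^\dagger$, the first term makes up at most one fifth of $\mathcal R_\tau$, and exactly one fifth unless the upper bound is active. Consequently,
$$\mathcal R_\tau(yh_\tau^\dagger)/\mathcal R_\tau(h_\tau^\dagger)\ge y^4/5+4/(5y)\qquad\text{whenever }yh_\tau^\dagger\in\mathcal B_m.$$
The right side is close to one only if $y$ is close to one. By the mesh condition, $\sup_\tau|\widehat h_{m,\tau}/h_\tau^\dagger-1|=o_P(1)$. Thus, with probability tending to one, for all $\tau$,
$$cn^{-1/5}\le\widehat h_\tau\le n^{-\gamma},\qquad (n\widehat h_\tau)^{1/2}|t_\tau|\widehat h_\tau^2\le C. \tag{B.13}$$
Part (ii) follows from (B.12) and (B.13). Changing a selector on an event of vanishing probability changes all coverage probabilities by $o(1)$.

For (i), fix an integer $s$ and distinct numbers $\upsilon_1,\dots,\upsilon_s\in(0,(1-5\gamma)/2)$. Define $\tau_j$ by $t_{\tau_j}=n^{-\upsilon_j}$. Then $h^\dagger_{\tau_j}\asymp n^{-(1-2\upsilon_j)/5}$, so the ratio of any two of these bandwidths tends to zero or infinity. By (B.12), (B.13) and Lemmas B.2 and B.3,
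$$\mathbb Z_n(\tau_j)=S\big(\tau_j,(m/n)^{1/5}h^\dagger_{\tau_j}\big)+o_P(1).$$
By Lemma B.1(ii) and the Lindeberg theorem, these $s$ variables converge jointly to independent $N(0,V_{1/2}(x))$ variables. For every $C$,
$$\limsup_n\mathsf P\{\sup_\tau|\mathbb Z_n(\tau)|\le C\}\le\mathsf P\{|N(0,V_{1/2}(x))|\le C\}^s.$$
Letting $s\to\infty$ proves (i). ∎
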